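# Monotonicity of the missing information in finite mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract** When observations from a finite mixture arrive in clusters that share a subpopulation, the complete data information matrix approximates the Fisher information matrix for large clusters. The norm of the error, however, can grow over a long range of cluster sizes. We show that the relative error never does. In any regular finite mixture with unknown mixing proportions, every fraction of missing information is nonincreasing in the cluster size, and so is the local convergence factor of the EM algorithm. The error in the inverse information matrix is also nonincreasing, even after multiplication by the cluster size. Sharp contraction factors are found for exponential families with quadratic variance function. The same method shows that EM for a homoscedastic normal mixture becomes strictly faster as the means are dilated, and that clustered sampling is always at least as efficient as independent sampling for the subpopulation parameters. Monotonicity can fail as soon as the mixing proportions are restricted.

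**Keywords** Fisher information · Fraction of missing information · Clustered sampling · EM algorithm · Hoeffding decomposition

## 1 Introduction

We study how the information lost with the subpopulation labels of a finite mixture depends on the number of observations that share a label. This loss governs the accuracy of a convenient approximation to the Fisher information matrix (FIM), the optimism of the resulting standard errors, and the speed of the EM algorithm.

Our starting point is Raim et al. (2017), who build on Blischke (1964), Morel and Nagaraj (1993) and Raim et al. (2014). They draw $m$ observations from one unobserved subpopulation of an exponential family mixture, and prove that the difference between the complete data FIM and the true FIM vanishes exponentially as $m\to\infty$. The approach to zero need not be monotone. In one of their normal examples, the Frobenius norm of the difference climbs from 5.19 at $m=1$ to 13.97 at $m=30$. Can a larger cluster really make the approximation worse?

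A norm depends on the parameterization, so we put the question in terms of the eigenvalues of the relative error, known as the fractions of missing information. An extra observation increases both the true and the complete information, and it is not clear which gains more. In a normal random effects model $X_i=\phi+Z+\varepsilon_i$ with unit variances, the fraction is $m/(m+1)$, which increases with $m$ (cf. Gelfand et al. 1995). In a finite mixture, too, the proportion of information lost in a fixed direction can increase.

We prove that, when the mixing proportions are unknown, none of the eigenvalues can increase. No exponential family form, separation or identifiability is needed. The decrease of a fraction in $(0,1)$ is strict once the cluster size reaches the number of subpopulations, and this threshold is exact. The method also gives monotonicity in the separation for ordinary normal mixtures. Finally, it answers a question raised in Example 3 of Raim et al. (2017), on how clustered sampling is related to independent sampling from the mixture.

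Earlier results on these matters are limits or bounds. Wei and Nguyen (2022) show that subpopulation parameters can be estimated at the root of the total number of observations, up to a logarithmic factor. Nguyen and Ho (2026) find the order in $m$ of the efficient information in normal admixtures. The slowing of EM with overlap was documented numerically by Redner and Walker (1984), and Ma et al. (2000) proved that its convergence factor vanishes with the overlap. Recent bounds for well-separated normal mixtures are given by Bing et al. (2025) and Cortés Oyarce and Petrache (2026). Meng and van Dyk (1997) compare convergence factors exactly, but for different augmentations of the same observed data. We know of no earlier general comparison between two finite cluster sizes or two finite separations. Unknown proportions also have a different benefit, on the likelihood surface (Xu et al. 2018; Balanov and Bendory 2026).

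Our main tool is the variance formula of Hoeffding (1948) for U-statistics. It underlies the monotonicity theorems for sums of independent variables (Dembo et al. 2001; Artstein et al. 2004; Madiman and Barron 2007) and for Pitman estimators (Kagan et al. 2014), which are the closest precedents for our argument. Observations in a cluster are dependent, so we apply the formula given the label, and separately to the two parts of a statistic that lie in and orthogonal to the span of the complete data scores.

Section 2 sets up notation, and Section 3 contains the monotonicity theorems. Sampling designs are compared in Section 4. The examples of Section 5 mark the limits of the results, and Section 6 concludes. Two proofs are deferred to the Appendix.

## 2 Problem formulation

Let $Z=\ell$ with probability $\pi_\ell>0$, for $\ell=1,\ldots,s$, where $s\ge2$. Given $Z=\ell$, let $X_1,X_2,\ldots$ be independent with density $f_\ell(x\mid\phi)$ on an arbitrary sample space, and write $E_\ell$ for the corresponding expectation. The vector $\phi\in\mathbb R^p$ collects all subpopulation parameters, some of which may be shared. The full parameter $\theta=(\phi,\pi_1,\ldots,\pi_{s-1})$ has dimension $q=p+s-1$.

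We fix $\theta$ and make three assumptions. The $s$ distributions are distinct. Each $f_\ell$ is differentiable in quadratic mean at $\phi$, with score $u_\ell$. The matrix $A=\sum_\ell\pi_\ell E_\ell(u_\ell u_\ell^{\rm T})$ is positive definite. The mixtures of Raim et al. (2017) satisfy these assumptions with $\phi=(\eta_1,\ldots,\eta_s)$, the natural parameters.

Let $S_m$ be the score vector of the complete data $(Z,X_1,\ldots,X_m)$. Its linear combinations are exactly the variables

$$
\alpha(Z)+b^{\rm T}\sum_{i=1}^m u_Z(X_i),\qquad b\in\mathbb R^p,\quad E\,\alpha(Z)=0. \tag{1}
$$

Every centered function $\alpha$ occurs here because the proportions are unrestricted. The score of the observed cluster is $E(S_m\mid X_1,\ldots,X_m)$ (Le Cam and Yang 1988), and its covariance matrix is the FIM $\mathcal I_m$. The complete data FIM is

$$
\widetilde{\mathcal I}_m=\mathrm{Blockdiag}(mA,F_\pi),\qquad F_\pi=\mathrm{Diag}(\pi_1,\ldots,\pi_{s-1})^{-1}+\pi_s^{-1}\mathbf 1\mathbf 1^{\rm T}.
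$$

The *fractions of missing information* are the eigenvalues

$$
1\ge\rho_1(m)\ge\cdots\ge\rho_q(m)\ge0\qquad\text{of}\qquad \widetilde{\mathcal I}_m^{-1}(\widetilde{\mathcal I}_m-\mathcal I_m).
$$

They are invariant under reparameterization, and $\rho_1(m)$ is the least $\rho$ for which $(1-\rho)\widetilde{\mathcal I}_m\le\mathcal I_m$. Inequalities between matrices refer to the positive semidefinite order. Under the usual smoothness conditions, the displayed matrix is the Jacobian of the population EM map at the true parameter (Dempster et al. 1977). Thus $\rho_1(m)$ is the local convergence factor of EM.

It is often easier to work with

$$
r_j(m)=\frac{\rho_j(m)}{1-\rho_j(m)}\in[0,\infty]\qquad\text{and}\qquad V_m=\mathcal I_m^{-1}-\widetilde{\mathcal I}_m^{-1}.
$$

The $r_j$ are the relative increases in variance of Rubin (1987). The matrix $V_m$, defined when $\mathcal I_m$ is nonsingular, is the amount by which the approximation understates the asymptotic covariance.

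## 3 Monotonicity of the missing information

We first express $r_j$ and $V_m$ through functions of the observed data. We then construct a map that carries such functions from a smaller cluster to a larger one.

The first two results hold for any missing data problem with complete data score $S$ and nonsingular $\widetilde{\mathcal I}$. Let $P$ denote conditional expectation given the observed data. Let $\mathcal H$ be a closed space of centered, square integrable variables that contains the entries of $S$ and is mapped into itself by $P$. Define

$$
\mathcal O=P\mathcal H,\qquad \mathcal S=\{c^{\rm T}S:c\in\mathbb R^q\}.
$$

Write $\Pi$ for the orthogonal projection on $\mathcal S$, and $\mathcal S^\perp$ for the orthogonal complement of $\mathcal S$ in $\mathcal H$. For $\tau=c^{\rm T}S$ we have $\|\tau\|^2=c^{\rm T}\widetilde{\mathcal I}c$ and $\|P\tau\|^2=c^{\rm T}\mathcal Ic$. The following lemma restates the symmetry of canonical correlations and the Cramér–Rao bound.

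**Lemma 1** (a) *For $0\le r<\infty$, we have $r_j\le r$ if and only if there is a subspace $W\subseteq\mathcal O$ of dimension $q-j+1$ such that*

$$
\|h-\Pi h\|^2\le r\|\Pi h\|^2\quad\text{for all }h\in W. \tag{2}
$$

(b) *If $\mathcal I$ is nonsingular, then for every $c\in\mathbb R^q$,*

$$
c^{\rm T}(\mathcal I^{-1}-\widetilde{\mathcal I}^{-1})c=\min\{\|h-\Pi h\|^2:h\in\mathcal O,\ E(hS)=c\}.
$$

*Proof* (a) Put $e=1/(1+r)$, so that (2) reads $\|\Pi h\|^2\ge e\|h\|^2$. By the Courant–Fischer theorem, $r_j\le r$ if and only if $\|P\tau\|^2\ge e\|\tau\|^2$ on some subspace of $\mathcal S$ of dimension $q-j+1$. If a nonzero $h\in\mathcal O$ satisfies (2), then $\tau=\Pi h$ is nonzero and

$$
\|P\tau\|\,\|h\|\ge\langle P\tau,h\rangle=\langle\tau,h\rangle=\|\tau\|^2\ge e^{1/2}\|\tau\|\,\|h\|. \tag{3}
$$

Hence $\Pi W$ is such a subspace. The converse follows by exchanging the roles of $(\mathcal O,P)$ and $(\mathcal S,\Pi)$.

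(b) The constraint fixes $\Pi h=c^{\rm T}\widetilde{\mathcal I}^{-1}S$, so $\|h-\Pi h\|^2=\|h\|^2-c^{\rm T}\widetilde{\mathcal I}^{-1}c$. On $\mathcal O$ the constraint is equivalent to $E(h\,PS)=c$. Its shortest solution is $h=c^{\rm T}\mathcal I^{-1}PS$, which has squared norm $c^{\rm T}\mathcal I^{-1}c$. □

Now take a second problem with the same $q$, and mark its objects with primes. Part (a) below is a form of the classical tangent estimate for subspace iteration (Parlett 1980, Chapter 14).

**Proposition 1** *Let $K:\mathcal H\to\mathcal H'$ be a linear map that sends $\mathcal O$ into $\mathcal O'$, $\mathcal S$ into $\mathcal S'$ and $\mathcal S^\perp$ into $\mathcal S'^\perp$. Suppose that, for some $\lambda>0$ and $\kappa\ge0$,*

$$
\|K\tau\|^2\ge\lambda\|\tau\|^2\ \ (\tau\in\mathcal S),\qquad \|Kg\|^2\le\kappa\|g\|^2\ \ (g\in\mathcal S^\perp). \tag{4}
$$

(a) *If $r_j<\infty$, then $r_j'\le(\kappa/\lambda)r_j$.*

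(b) *If $r_j'=(\kappa/\lambda)r_j\in(0,\infty)$, then there are $\tau\in\mathcal S$ and $g\in\mathcal S^\perp$, both attaining equality in (4), such that $w=r_j'K\tau-Kg$ is nonzero and $P'w=0$.*

*Proof* (a) Take $W$ from Lemma 1 with $r=r_j$. For $h\in W$, write $\tau=\Pi h$ and $g=h-\tau$. Then $\Pi'Kh=K\tau$, and

$$
\|Kg\|^2\le\kappa\|g\|^2\le\kappa r_j\|\tau\|^2\le(\kappa/\lambda)r_j\|K\tau\|^2. \tag{5}
$$

By (2) and (4), the map $h\mapsto K\tau$ is injective on $W$. Therefore $KW$ and $\Pi'KW$ have dimension $q-j+1$, and Lemma 1 applies to $KW$.

(b) Put $e=1/(1+r_j')$. The eigenvectors belonging to $\rho_1',\ldots,\rho_j'$ give a $j$-dimensional subspace of $\mathcal S'$ on which $\|P'\tau'\|^2\le e\|\tau'\|^2$. By counting dimensions, it contains $K\tau$ for some nonzero $h=\tau+g\in W$.

Both inequalities in (3), applied to $Kh$ and $K\tau$, are then equalities. The second forces equality throughout (5), and hence in (4). The first shows that $P'K\tau$ is a multiple of $Kh$, and the multiple is $\|K\tau\|^2/\|Kh\|^2=e$. Thus $P'$ annihilates $K\tau-eKh=ew$. Finally, $w\ne0$ because $\Pi'w=r_j'K\tau\ne0$. □

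For a cluster of size $m$, let $\mathcal H_m$ consist of the centered, square integrable functions of $(Z,X_1,\ldots,X_m)$ that are symmetric in the $X_i$. Write $X_R=(X_i:i\in R)$ and $[m]=\{1,\ldots,m\}$. The decomposition of Hoeffding (1948), applied given $Z$, yields an orthogonal sum

$$
\mathcal H_m=\mathcal H_{m,0}\oplus\cdots\oplus\mathcal H_{m,m}.
$$

Here $\mathcal H_{m,0}$ consists of the centered functions of $Z$. For $d\ge1$, the space $\mathcal H_{m,d}$ consists of the sums $\sum_{R\subseteq[m],|R|=d}\gamma(Z,X_R)$ in which the symmetric kernel $\gamma$ has mean zero given $Z$ and any $d-1$ of its observations. By (1),

$$
\mathcal H_{m,0}\subseteq\mathcal S_m\subseteq\mathcal H_{m,0}\oplus\mathcal H_{m,1}. \tag{6}
$$

For $m<n$, define the average over subclusters

$$
Kg=\binom nm^{-1}\sum_{R\subseteq[n],\,|R|=m}g(Z,X_R).
$$

**Lemma 2** *The map $K$ sends $\mathcal H_{m,d}$ into $\mathcal H_{n,d}$ and multiplies squared norms there by $\binom md/\binom nd$. It satisfies*

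$$
E\{(Kg)S_n\}=E(gS_m), \tag{7}
$$

*and it meets the conditions of Proposition 1 with $\lambda=\kappa=m/n$.*

*Proof* A given $d$-subset of $[n]$ lies in a proportion $\binom md/\binom nd$ of the $m$-subsets. So if $g\in\mathcal H_{m,d}$ has kernel $\gamma$, then $Kg$ has kernel $\gamma\binom md/\binom nd$. The terms of each sum are orthogonal, which gives $\|g\|^2=\binom md\|\gamma\|^2$ and the stated factor.

Since $S_n$ is symmetric, $E\{(Kg)S_n\}=E(gS_n)$. The difference $S_n-S_m$ has mean zero given $(Z,X_1,\ldots,X_m)$, and (7) follows. In particular, $K\mathcal S_m^\perp\subseteq\mathcal S_n^\perp$. Next, $K$ sends the variable (1) to the variable of the same form for size $n$ with coefficients $(\alpha,mb/n)$, so $K\mathcal S_m\subseteq\mathcal S_n$. If $g$ does not involve $Z$, neither does $Kg$, so $K\mathcal O_m\subseteq\mathcal O_n$.

The factor $\binom md/\binom nd$ equals 1 for $d=0$, equals $m/n$ for $d=1$, and is smaller than $m/n$ for $d\ge2$. By (6), elements of $\mathcal S_m$ have no part with $d\ge2$, and elements of $\mathcal S_m^\perp$ have no part with $d=0$. This proves (4). □

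**Theorem 1** *Let $1\le m<n$.*

(a) *For every $j$, $\rho_j(n)\le\rho_j(m)$.*

(b) *The inequality is strict if $n\ge s$ and $0<\rho_j(m)<1$.*

(c) *If $\mathcal I_m$ is nonsingular, then so is $\mathcal I_n$, and $0\le nV_n\le mV_m$.*

(d) *As $m\to\infty$, $\rho_1(m)\to0$.*

*Proof* (a) This is trivial if $\rho_j(m)=1$. Otherwise it follows from Proposition 1 and Lemma 2.

(b) Suppose that equality holds, and take $\tau$, $g$ and $w$ from Proposition 1(b). By the last paragraph of the proof of Lemma 2, equality in (4) forces $\tau,g\in\mathcal H_{m,1}$. Thus $w=\sum_{i=1}^nw_Z(X_i)$ with $E_\ell w_\ell=0$ for each $\ell$, and $E(w\mid X_1,\ldots,X_n)=0$. For a bounded function $\chi$ and $d=1,\ldots,s$, we obtain

$$
0=E\{w\,\chi(X_1)\cdots\chi(X_d)\}=d\sum_{\ell=1}^s\pi_\ell E_\ell(w_\ell\chi)\,(E_\ell\chi)^{d-1}.
$$

If the numbers $E_\ell\chi$ are distinct, this Vandermonde system gives $E_\ell(w_\ell\chi)=0$ for all $\ell$. Such a $\chi$ exists, because the distributions are distinct and a real vector space is not a finite union of proper subspaces. For any bounded $\chi_1$, the argument also applies to $\chi+\varepsilon\chi_1$ with small $\varepsilon>0$, so $E_\ell(w_\ell\chi_1)=0$. It follows that $w=0$, a contradiction.

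(c) Nonsingularity means $\rho_1<1$, so it is inherited by (a). Let $h$ attain the minimum in Lemma 1(b) for size $m$. By (7), $Kh$ satisfies the constraint for size $n$. Hence

$$
0\le c^{\rm T}V_nc\le\|K(h-\Pi h)\|^2\le(m/n)\,c^{\rm T}V_mc.
$$

(d) This is proved in the Appendix. □

*Remark 1* By (c), one exact computation at a small cluster size brackets the asymptotic covariance at every larger size:

$$
\widetilde{\mathcal I}_n^{-1}\le\mathcal I_n^{-1}\le\widetilde{\mathcal I}_n^{-1}+(m/n)V_m.
$$

The right-hand side gives conservative standard errors and involves no unspecified constant. It does not reflect the exponential decay that eventually sets in for exponential families.

Example 3 will show that (a) and (c) cannot be improved by any universal factor. They can be improved within the following families, each of which has an associated number $v$:

1. the multinomial family with one trial, with $v=-1$;
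2. the multivariate normal family with a known covariance matrix, with $v=0$;
3. any one-parameter natural exponential family whose variance is a quadratic function $v_0+v_1\mu+v\mu^2$ of its mean $\mu$.

The third class includes the binomial, Poisson, negative binomial, normal and gamma families (Morris 1982). The proof uses the higher canonical correlations between partial sums, which go back to Eagleson (1964) and were applied to the central limit theorem by Johnson (2020).

**Theorem 2** *Let the subpopulations belong to one of these families, each with its own unrestricted parameter, and let $m<n$. Then*

$$
r_j(n)\le\frac{m+v}{n+v}\,r_j(m)\qquad\text{and}\qquad V_n\le\frac{m(m+v)}{n(n+v)}\,V_m,
$$

*provided that $r_j(m)<\infty$ and that $\mathcal I_m$ is nonsingular, respectively. For each family of the third class and each pair $m<n$ with $m+v>0$, the factor in the first inequality is the best possible.*

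*Proof* It suffices to find a map that satisfies (7) and the conditions of Proposition 1 with

$$
\lambda=\frac mn,\qquad\kappa=\frac{m(m+v)}{n(n+v)}.
$$

The bound on $V_n$ then follows as in Theorem 1(c).

In the multinomial case, every centered function of one trial is a linear combination of scores. So $\mathcal S_m=\mathcal H_{m,0}\oplus\mathcal H_{m,1}$, and Lemma 2 gives $\kappa=m(m-1)/\{n(n-1)\}$.

In the other cases, put $T_m=X_1+\cdots+X_m$, restrict $\mathcal H_m$ to functions of $(Z,T_m)$, and let $Kg=E(g\mid Z,T_n)$. By sufficiency, $P$ preserves the restricted space and $K\mathcal O_m\subseteq\mathcal O_n$. Identity (7) holds because $S_n$ is a function of $(Z,T_n)$.

Given $Z=\ell$, expand functions in the orthogonal polynomials of $T_m$. These are complete, since the moment generating function is finite near zero. The space $\mathcal S_m$ is made up of degrees 0 and 1. We claim that $K$ preserves each degree $d$ and multiplies squared norms by

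$$
c_d=\prod_{i=0}^{d-1}\frac{m+iv}{n+iv}.
$$

For the normal family this is Mehler's formula, because corresponding coordinates of the standardized sums have correlation $(m/n)^{1/2}$.

For the third class, let $L_{m,d}$ be the $d$th derivative in $\mu$ of the joint density of $m$ observations, divided by that density. By Morris (1982, Section 8), these are the orthogonal polynomials of $T_m$, and

$$
\|L_{m,d}\|^2=d!\,\sigma^{-2d}\prod_{i=0}^{d-1}(m+iv), \tag{8}
$$

where $\sigma^2$ is the variance of one observation. Differentiating the marginalization of the joint density gives $E(L_{n,d}\mid X_1,\ldots,X_m)=L_{m,d}$. Hence $\langle L_{m,d},L_{n,d'}\rangle=\langle L_{m,d},L_{m,d'}\rangle$, and so $E(L_{m,d}\mid T_n)=c_dL_{n,d}$. The claim follows from (8).

When $L_{m,d}\neq0$, each factor of $c_d$ lies in $(0,1)$. We may therefore take $\lambda=c_1$ and $\kappa=c_2$. Sharpness is proved in the Appendix. □

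For normal subpopulations with known covariance, enlarging the cluster amounts to dilating the means. The next theorem treats dilation directly, with $m=1$, and allows the covariances to be estimated.

**Theorem 3** *Consider a mixture of $\mathrm N(\nu_\ell,\Sigma_\ell)$ distributions on $\mathbb R^k$ with unknown means and proportions. The covariances are either known or follow a smooth model with separate parameters. Let $\rho_j[t]$ and $r_j[t]$ be evaluated at $\nu_\ell=t\mu_\ell$ and $\Sigma_1=\cdots=\Sigma_s=\Sigma$, where the $\mu_\ell$ are distinct, $t>0$, and all other parameters are held fixed.*

*Then $0<\rho_1[t]<1$. Each $\rho_j[t]$ is nonincreasing in $t$, and strictly decreasing where it is positive. If the covariances are known, or are all unrestricted, then $t^2r_j[t]$ is also nonincreasing.*

*Proof* Write $X=t\mu_Z+\Sigma^{1/2}\xi$, with $\xi$ standard normal and independent of $Z$. For every $t$, let $\mathcal H$ be the space of centered, square integrable functions of $(Z,\xi)$. It is the orthogonal sum of the spaces $\mathcal C_d$ of Hermite polynomials of degree $d$ in $\xi$ with coefficients depending on $Z$. We have

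$$
\mathcal S=\mathcal C_0\oplus\mathcal C_1\oplus\mathcal D,
$$

where $\mathcal D\subseteq\mathcal C_2$ is spanned by the covariance scores and does not depend on $t$.

If $w\in\mathcal H$ is a polynomial in $\xi$ and $E(w\mid X)=0$, then $w=0$. Indeed, the condition has the form $\sum_\ell p_\ell(x)\exp(t\mu_\ell^{\rm T}\Sigma^{-1}x)=0$, and distinct exponentials are linearly independent over the polynomials. This gives $\rho_1[t]<1$. Also $\rho_1[t]>0$, because a nonconstant function of $Z$ is not a function of $X$.

For $t<t'$, put $\omega=t/t'$ and define

$$
(Kg)(z,y)=E\,g\big(z,\ \omega y+(1-\omega^2)^{1/2}\xi\big).
$$

If $g(z,y)=h(t\mu_z+\Sigma^{1/2}y)$, then $Kg$ is the function

$$
x\mapsto E\,h\big(\omega x+(1-\omega^2)^{1/2}\Sigma^{1/2}\xi\big)
$$

evaluated at $x=t'\mu_z+\Sigma^{1/2}y$. Hence $K$ sends observable functions at $t$ to observable functions at $t'$. By Mehler's formula, $K$ is multiplication by $\omega^d$ on $\mathcal C_d$. It therefore preserves $\mathcal S$ and $\mathcal S^\perp$, and (4) holds with $\lambda=\kappa=\omega^4$. Proposition 1(a) gives monotonicity.

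If $\rho_j[t']=\rho_j[t]>0$, Proposition 1(b) yields a nonzero $w\in\mathcal C_2$ with $P'w=0$, which we have excluded. Finally, we may take $(\lambda,\kappa)=(\omega^2,\omega^4)$ if $\mathcal D=\{0\}$, and $(\lambda,\kappa)=(\omega^4,\omega^6)$ if $\mathcal D=\mathcal C_2$. In both cases $\kappa/\lambda=\omega^2$. □

The freedom of the proportions entered through the first inclusion in (6). It cannot be relaxed at all.

**Proposition 2** *Let $\pi$ be known, or restricted to a regular submodel of dimension less than $s-1$. For every $m<n$, there is a mixture of $\mathrm N(\nu_\ell,1)$ distributions, with these proportions and distinct unknown means, whose smallest fraction of missing information is larger at size $n$ than at size $m$.*

*Proof* The scores for the proportions span a proper subspace $\mathcal A$ of the centered functions of $Z$. Choose distinct $\mu_\ell$ with $E\mu_Z=0$ and $\mu_Z\notin\mathcal A$. Let $\rho_*(t)$ be the smallest fraction for one observation $X=t\mu_Z+\xi$. By sufficiency, the smallest fraction at size $m$ is $\rho_*(tm^{1/2})$.

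A score $\alpha(Z)+b_Z(X-t\mu_Z)$ with $\alpha\in\mathcal A$ is a function of $X$ only if all $b_\ell$ equal some $b$ and $\alpha(Z)=bt\mu_Z$. This forces the score to be zero, so $\rho_*(t)>0$. On the other hand, the score $\xi$ gives

$$
\rho_*(t)\le E\,\mathrm{Var}(\xi\mid X)=t^2E\,\mathrm{Var}(\mu_Z\mid X)\le t^2\,\mathrm{Var}(\mu_Z).
$$

If $\rho_*(tn^{1/2})\le\rho_*(tm^{1/2})$ held for all $t$, we would have $\rho_*((m/n)^{i/2})\ge\rho_*(1)>0$ for all $i\ge1$. This contradicts the last bound. □

## 4 Relationship to the choice of sampling design

Example 3 of Raim et al. (2017) compares $\mathcal I_m$ with the information $m\mathcal I_1$ in $m$ independent draws from the mixture. Neither matrix dominates the other there. An ordering appears once the proportions are treated as nuisance parameters. For a positive semidefinite $q\times q$ matrix $\mathcal I$, define the efficient information about $\phi$ by

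$$
b^{\rm T}\mathrm{Eff}(\mathcal I)\,b=\min_{a\in\mathbb R^{s-1}}\begin{pmatrix}b\\a\end{pmatrix}^{\rm T}\mathcal I\begin{pmatrix}b\\a\end{pmatrix}.
$$

Efficient information is superadditive over independent samples (Kagan and Rao 2003). The next result concerns the dependent parts of one cluster. In it, $X_1,\ldots,X_n$ are independent given $Z$ but may have different densities, each differentiable in quadratic mean. This covers latent class models and mixtures of regressions with a fixed design. Write $\mathcal I_R$ for the FIM of $X_R$.

**Theorem 4** *Let the numbers $\beta_R\ge0$, $R\subseteq[n]$, satisfy $\sum_{R\ni i}\beta_R\le1$ for every $i$. Then*

$$
\mathrm{Eff}\Big(\sum_R\beta_R\mathcal I_R\Big)\le\mathrm{Eff}(\mathcal I_{[n]}).
$$

*Proof* Fix $b$. Let $u_{\ell,i}$ be the score of $X_i$ given $Z=\ell$, and put $\tau_R(\alpha)=\alpha(Z)+b^{\rm T}\sum_{i\in R}u_{Z,i}(X_i)$. The quadratic form of the left-hand side at $b$ is

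$$
J=\min_\alpha\sum_R\beta_R\|E\{\tau_R(\alpha)\mid X_R\}\|^2,
$$

where $\alpha$ ranges over centered functions. Let $\alpha_0$ attain the minimum, and set

$$
h_R=E\{\tau_R(\alpha_0)\mid X_R\},\qquad h=\sum_R\beta_Rh_R.
$$

The first-order condition says that $h$ is orthogonal to every centered function of $Z$. Since $Eh=0$, it follows that $E(h\mid Z)=0$.

The variance drop lemma of Madiman and Barron (2007) states that, for functions $h_R(X_R)$ of independent variables and weights as above, $\mathrm{Var}(\sum\beta_Rh_R)\le\sum\beta_R\mathrm{Var}(h_R)$. Applying it given $Z$ yields

$$
\|h\|^2=E\,\mathrm{Var}(h\mid Z)\le\sum_R\beta_RE\,\mathrm{Var}(h_R\mid Z)\le J.
$$

The scores of observations outside $R$ have mean zero given $(Z,X_R)$. So, for any centered $\alpha$,

$$
\langle h,\tau_{[n]}(\alpha)\rangle=\langle h,\tau_{[n]}(\alpha_0)\rangle=\sum_R\beta_R\langle h_R,\tau_R(\alpha_0)\rangle=J.
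$$

As $h$ is a function of $X_{[n]}$, the Cauchy–Schwarz inequality gives $J^2\le J\,\|E\{\tau_{[n]}(\alpha)\mid X_{[n]}\}\|^2$. Minimizing over $\alpha$ completes the proof. □

**Corollary 1** *In the setting of Section 2, let $m_1,\ldots,m_C\le n$ be cluster sizes with total $M$. Then*

$$
\frac1M\,\mathrm{Eff}\Big(\sum_{c=1}^C\mathcal I_{m_c}\Big)\le\frac1n\,\mathrm{Eff}(\mathcal I_n).
$$

*In particular, $\mathrm{Eff}(m\mathcal I_1)\le\mathrm{Eff}(\mathcal I_m)$, and $\mathrm{Eff}(\mathcal I_m)/m$ is nondecreasing with limit $A$.*

*Proof* Take $\beta_R=(n/M)\,\#\{c:m_c=|R|\}/\binom n{|R|}$, so that $\sum_{R\ni i}\beta_R=1$. The limit follows from Theorem 1(d) and $\{1-\rho_1(m)\}\widetilde{\mathcal I}_m\le\mathcal I_m\le\widetilde{\mathcal I}_m$. □

Thus no combination of smaller clusters is more efficient for $\phi$, per observation, than clusters of the largest available size.

## 5 Examples

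The first two examples illustrate the results. The last two rule out some plausible strengthenings.

*Example 1* (Normal Mixture) Example 3 of Raim et al. (2017) has means $\mp1$, unit variances and $\pi_1=1/4$. The matrices printed there give the fractions $(0.910,0.277,0)$ at $m=1$ and $(0.521,0.045,0)$ at $m=3$. Hence $mr_1(m)$ falls from about 10.2 to 3.3, in line with Theorem 2. The last fraction vanishes because $T_m-ET_m$ is both observed and of the form (1). The same matrices give

$$
\mathrm{Eff}(3\mathcal I_1)\approx\begin{pmatrix}0.26&-0.34\\-0.34&1.28\end{pmatrix},\qquad
\mathrm{Eff}(\mathcal I_3)\approx\begin{pmatrix}0.51&-0.24\\-0.24&1.88\end{pmatrix},
$$

which are ordered as in Corollary 1.

*Example 2* (Zero-Inflated Poisson) Let one subpopulation be Poisson with mean $\phi$ and proportion $\pi$, and let the other be a point mass at zero. Put $y=m\phi$. The label is uncertain only when all $m$ observations vanish, so

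$$
\widetilde{\mathcal I}_m=\mathrm{Diag}\Big(\frac{m\pi}{\phi},\frac1{\pi(1-\pi)}\Big),\qquad
\widetilde{\mathcal I}_m-\mathcal I_m=\frac{\pi(1-\pi)}{\pi+(1-\pi)e^y}\,zz^{\rm T},
$$

where $z=(-m,\,1/\{\pi(1-\pi)\})^{\rm T}$. With $\pi$ unknown and with $\pi$ known, the convergence factors of EM are respectively

$$
\frac{1+(1-\pi)y}{\pi+(1-\pi)e^y}\qquad\text{and}\qquad\frac{(1-\pi)y}{\pi+(1-\pi)e^y}.
$$

The first decreases from 1 to 0, while the second increases on $0<y\le1$. So known proportions can destroy monotonicity of the largest fraction as well.

The second expression is also the proportion of information lost in the direction of $\phi$ when $\pi$ is unknown. Theorem 1(a) is therefore a property of eigenvalues and does not hold direction by direction.

*Example 3* (Plateaus) Let $X=(B,Y)$, where, given $Z=\ell$, the variables $B\sim\mathrm{Ber}(p_\ell+\phi b_\ell)$ and $Y\sim\mathrm N(\phi,1)$ are independent. The $p_\ell$ are distinct, the $p_\ell$ and $b_\ell$ are known, and we work at $\phi=0$. Then $A=1+a$, where $a=\sum_\ell\pi_\ell b_\ell^2/\{p_\ell(1-p_\ell)\}$. If the score of $(B_1,\ldots,B_m)$ for $\phi$ vanishes, then $\mathcal I_m$ is block diagonal and one fraction equals $a/(1+a)$. The other fractions are then positive and do not depend on the $b_\ell$.

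First choose a small nonzero vector $(b_\ell)$ with $\sum_\ell\pi_\ell b_\ell p_\ell^{d-1}=0$ for $d=1,\ldots,s-1$. The law of $(B_1,\ldots,B_m)$ is linear in the moments $\sum_\ell\pi_\ell(p_\ell+\phi b_\ell)^d$, $d\le m$, so its score for $\phi$ vanishes when $m\le s-1$. Hence

$$
\rho_q(1)=\cdots=\rho_q(s-1)=a/(1+a).
$$

The threshold $n\ge s$ in Theorem 1(b) is therefore exact.

Next take $s=2$, $(p_1,b_1)=(\varepsilon,c\,\varepsilon^{1/2})$ and $(p_2,b_2)=(1/2,0)$, and let $\varepsilon\to0$. Every binary pattern has probability at least $\pi_22^{-m}$ and derivative $O(\varepsilon^{1/2})$ in $\phi$, so the score vanishes in the limit. The fraction for the proportion tends to a limit below 1 that is free of $c$. For large $c$, both $\rho_1(m)$ and the first diagonal entry of $mV_m$ therefore tend to $\pi_1c^2/(1+\pi_1c^2)$, and the same holds at size $n$. So for no pair $m<n$ can a universal factor below 1 be inserted in Theorem 1(a) or (c).

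*Example 4* (Pairwise Distances) In Theorem 3, dilation cannot be replaced by an arbitrary increase of all distances between the means. Take $s=3$, $k=2$ and a known identity covariance, and let $t\to0$.

Suppose first that the means are $(ta_\ell,0)$, with distinct $a_\ell$. The scores $\tau=\alpha(Z)+tb_Z\xi_1$ form a five-dimensional space. We can thus choose a fixed $(\alpha,b)\ne0$ such that the functional

$$
p\mapsto\sum_\ell\pi_\ell\{\alpha(\ell)p(a_\ell)+b_\ell p'(a_\ell)\},
$$

which already annihilates constants, annihilates all polynomials of degree at most four. Let $\varphi$ be the standard normal density. Then $P\tau$ is this functional applied to $a\mapsto\varphi(x_1-ta)$, divided by the mixture density of $x_1$. By Taylor's theorem, $|P\tau|\le Ct^5e^{C|x_1|}$. Since $\|\tau\|^2\ge ct^2$, we get $1-\rho_1=O(t^8)$.

Suppose instead that the means $t\mu_\ell$ form a nondegenerate triangle. Let $\tau=\alpha(Z)+b_Z^{\rm T}\xi$ be any score of norm 1. Values and gradients at the vertices of a triangle can be interpolated by a cubic (Ciarlet 1978, Section 2.2). By rescaling, there is a cubic $p$ with coefficients $O(t^{-3})$, uniformly in $\tau$, such that $p(t\mu_\ell)=\alpha(\ell)$ and $\nabla p(t\mu_\ell)=b_\ell$. The cubic $h=p-\frac12\Delta p$ satisfies $Eh(x+\xi)=p(x)$. Hence $\langle h(X),\tau\rangle=1$ and $\|h(X)\|=O(t^{-3})$, which gives $1-\rho_1\ge ct^6$.

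The $a_\ell$ may be chosen so that every distance on the line exceeds every side of the triangle. For small $t$, EM is nevertheless slower on the line.

## 6 Conclusions

On the invariant scale, the complete data approximation never deteriorates as the cluster grows, provided that the mixing proportions are estimated. This holds for every regular finite mixture and at every cluster size. For normal mixtures with equal covariances, the same mechanism gives an exact form to the observation that separation accelerates EM. It also shows that larger clusters are never less efficient, per observation, for the subpopulation parameters.

The results concern expected information at the true parameter, and do not address the global behavior of EM. Two questions remain open. Theorem 3 amounts to shrinking the common covariance by a scalar factor, and we do not know whether $\rho_1$ is monotone under every decrease of that covariance in the positive semidefinite order. We also do not know whether the phenomenon of Example 4 can occur for univariate mixtures.

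## 7 Appendix: remaining proofs

*Proof* (Theorem 1(d)) Let $\tau$ be of the form (1) with $\|\tau\|=1$, and let $\tau_\ell$ be the same expression with $Z$ replaced by $\ell$. We set $u_\ell=0$ where $f_\ell=0$. Since $E\alpha(Z)^2+mb^{\rm T}Ab=1$, there is a constant $C$, free of $m$ and $\tau$, such that

$$
\tau_\ell^2\le CG_{\ell,m},\qquad G_{\ell,m}=1+\frac1m\Big|\sum_{i=1}^mu_\ell(X_i)\Big|^2.
$$

Let $Q_\ell$ be the posterior probability of $Z=\ell$. Then

$$
\|\tau-P\tau\|^2=E\sum_{\ell<\ell'}Q_\ell Q_{\ell'}(\tau_\ell-\tau_{\ell'})^2
\le2\sum_\ell E\{Q_\ell(1-Q_\ell)\tau_\ell^2\}.
$$

Taking the supremum over $\tau$ gives

$$
\rho_1(m)\le2C\sum_\ell\pi_\ell E_\ell\{(1-Q_\ell)G_{\ell,m}\}. \tag{9}
$$

Given $Z=\ell$, the nonnegative variables $G_{\ell,m}$ converge in distribution by the central limit theorem, and their means equal the mean of the limit. They are therefore uniformly integrable. For $\ell'\ne\ell$, the bound $\min(1,x)\le x^{1/2}$ gives

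$$
E_\ell Q_{\ell'}\le(\pi_{\ell'}/\pi_\ell)^{1/2}\Big\{\int(f_\ell f_{\ell'})^{1/2}\Big\}^m\to0.
$$

So $1-Q_\ell\to0$ in probability given $Z=\ell$, and the right-hand side of (9) tends to zero. □

*Proof* (Sharpness in Theorem 2) Take two subpopulations with equal proportions and means $\mu\pm\delta$, and use the parameters $(\mu,\delta,2\pi_1-1)$. Let $\Lambda(\delta)$ be the likelihood ratio of $m$ observations at mean $\mu+\delta$ against mean $\mu$, and put $D=\Lambda(\delta)+\Lambda(-\delta)$. The observed scores are

$$
\frac{\Lambda'(\delta)+\Lambda'(-\delta)}D,\qquad\frac{\Lambda'(\delta)-\Lambda'(-\delta)}D,\qquad\frac{\Lambda(\delta)-\Lambda(-\delta)}D.
$$

After the last two are divided by $\delta$, they converge as $\delta\to0$ to $L_{m,1}$, $L_{m,2}$ and $L_{m,1}$. For any $\varepsilon>0$ and all small $\delta$, these rescaled scores and $D$ are bounded by $C_\varepsilon e^{\varepsilon|T_m|}$. Their inner products under the mixture therefore converge, by dominated convergence.

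Also $\widetilde{\mathcal I}_m\to H=\mathrm{Diag}(m/\sigma^2,m/\sigma^2,1)$. By (8), the matrix $H^{-1/2}\mathcal I_mH^{-1/2}$ has trace $1+o(1)$ and determinant $o(\delta^4)$, and the sum of its principal minors of order two is $2\delta^2(m+v)/\sigma^2+o(\delta^2)$. Its eigenvalues are thus

$$
1+o(1),\qquad 2\delta^2(m+v)/\sigma^2+o(\delta^2),\qquad o(\delta^2).
$$

Replacing $H$ by $\widetilde{\mathcal I}_m$ multiplies each eigenvalue by $1+o(1)$. Hence $r_2(m)\sim\sigma^2/\{2\delta^2(m+v)\}$, and $r_2(n)/r_2(m)\to(m+v)/(n+v)$. □
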